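# A Short Proof of the Sample Complexity of Reward-Free Kernel-Based Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Kayal, Vakili, Toni and Bernacchia (2025) state sample complexity bounds for reward-free Reinforcement Learning (RL) with general kernels, with and without a generative model. We give a short, self-contained analysis of their algorithms. The confidence interval follows from one application of McDiarmid's inequality and extends to the whole domain without additive errors. The online bound then follows from one comparison lemma, which relates each exploration episode to the preceding one and treats planning as one more episode. The lemma also avoids a step of the original proof that applies the elliptical potential inequality to discarded samples. We recover the stated sample complexities. In the online case, the bonus is $2H+1$ times the confidence width, where $H$ is the episode length, and we make explicit a condition on the initial state that cannot be dropped.

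## 1 INTRODUCTION

Kernel methods allow RL to be analyzed well beyond tabular and linear models. In the reward-free framework, an agent first explores a Markov Decision Process (MDP) without seeing rewards. It is then given a reward function and must plan using only the collected data. The central question is: *how much exploration suffices for planning to accuracy $\epsilon$?*

Answers were given for tabular MDPs by Jin et al. (2020), for linear MDPs by Wang et al. (2020), and for very smooth kernels by Qiu et al. (2021). Vakili et al. (2024) approached kernels with polynomial eigendecay through domain partitioning. Kayal et al. (2025), henceforth KVTB, proposed simpler algorithms in which the regression inputs at each step are independent of the transition noise at that step. Their results are a confidence interval (Theorem 1), a guarantee with a generative model (Theorem 2), and the main, online guarantee (Theorem 3).

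Their confidence interval comes from a truncated Mercer expansion. To make it uniform, they bound the norm of the estimator and prove a continuity lemma for the uncertainty. Their online analysis then takes ten steps and uses auxiliary reward functions and two martingales along the trajectories.

We replace these arguments with three observations.

1. At a given point, the regression noise for all value functions is controlled by the norm of one random vector. This norm has bounded differences.
2. Transition probabilities integrate to one, so the uncertainty is at least of order $n^{-1/2}$ after $n$ samples. It therefore absorbs the discretization error.
3. Lengthening the exploration horizon by one step multiplies the exploration value by at most $1+1/H$ and adds the expected bonus of the one sample that is stored.

Our Theorems 1–3 correspond to those of KVTB. Their online statement needs two corrections: a missing normalization, and a restriction on initial states without which no algorithm can succeed. It also leaves a "sufficiently large constant" in the bonus unspecified. Remark 2 explains how large we need it to be and what we do not prove for smaller values.

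Sections 2 and 3 recall the setting and the algorithms, and Section 4 states the results. Appendix A discusses earlier work and the corrections. Appendices B–D contain the complete proofs.

## 2 PRELIMINARIES AND PROBLEM FORMULATION

### 2.1 Episodic MDP

The state space $\mathcal S$ and the action space $\mathcal A$ are compact, and $\mathcal Z=\mathcal S\times\mathcal A\subset\mathbb R^d$. Step $h\in[H]$ has a reward $r_h:\mathcal Z\to[0,1]$ and a transition law $P_h(\cdot|z)$. We write $P_hV(z)=\mathbb E_{s\sim P_h(\cdot|z)}V(s)$. The value of a deterministic policy $\pi$ and the optimal value vanish at step $H+1$ and satisfy
$$V_h^\pi(s)=[r_h+P_hV^\pi_{h+1}](s,\pi_h(s)),\qquad V_h^\star(s)=\max_a\,[r_h+P_hV^\star_{h+1}](s,a).$$
As usual, maximizers are assumed to exist and are selected by a fixed measurable rule.

### 2.2 Reward-Free RL Framework

Exploration produces, for each step $h$, points $z_{h,1},\dots,z_{h,N}$ and next states $s'_{h,n}\sim P_h(\cdot|z_{h,n})$. Planning turns these data and a reward function into a policy $\pi$. Its suboptimality gap is
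$$\Delta(s)=V_1^\star(s)-V_1^\pi(s).$$

### 2.3 Kernel Ridge Regression

Let $k$ be a Mercer kernel on $\mathcal Z$, normalized so that $k(z,z)\le1$, and put $\phi(z)=k(z,\cdot)$. Let $k_\psi$ be a Mercer kernel on $\mathcal S$, and put $\kappa^2=\max_s k_\psi(s,s)$. Their reproducing kernel Hilbert spaces are $\mathcal H_k$ and $\mathcal H_\psi$, with norms $\|\cdot\|_k$ and $\|\cdot\|_\psi$. The Euclidean norm is $|\cdot|$.

Fix $\tau>0$. Given samples $(z_i,s_i')_{i\le n}$, let $K_n=[k(z_i,z_j)]_{i,j}$ and $k_n(z)=[k(z,z_i)]_i$. The regression weights, predictor and uncertainty are
$$\zeta(z)=(K_n+\tau^2I)^{-1}k_n(z),\qquad \hat P_nV(z)=\sum_{i\le n}\zeta_i(z)V(s'_i),\qquad \sigma_n^2(z)=k(z,z)-k_n(z)^\top\zeta(z).$$
For the first $n$ samples of step $h$ we write $\hat P_{h,n}$ and $\sigma_{h,n}$. The maximum information gain $\Gamma$ enters the bounds through the quantity $G$:
$$\Gamma(n)=\sup_{z_1,\dots,z_n}\tfrac12\log\det(I+\tau^{-2}K_n),\qquad G(n)=\sqrt{\frac{2\Gamma(n)}{n\log(1+\tau^{-2})}}.$$

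We use the three assumptions of KVTB in the following form.

**Assumption 1.** Each $P_h(\cdot|z)$ has a density with respect to a measure $\mu$ of total mass $B<\infty$, such as Lebesgue or counting measure, and $\|P_h(s|\cdot)\|_k\le1$ for all $s$.

The triangle inequality applied to $P_hV=\int V(s)P_h(s|\cdot)\,\mu(ds)$ gives
$$\|P_hV\|_k\le B\|V\|_\infty\le B\kappa\|V\|_\psi. \tag{1}$$
The first inequality holds for every bounded measurable $V$.

**Assumption 2.** There is a constant $c$ with the following property. For each integer $q\ge1$, some map $z\mapsto[z]$ of $\mathcal Z$ into itself takes at most $cq^d$ values and satisfies $f(z)-f([z])\le1/q$ whenever $\|f\|_k\le1$. The last condition is equivalent to $\|\phi(z)-\phi([z])\|_k\le1/q$.

**Assumption 3 (Optimistic Closure).** Every value function $V$ computed by the algorithms of Section 3 satisfies $\|V\|_\psi\le c_v$.

KVTB impose the last bound on a whole parametric class, but use it only for the computed functions.

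## 3 ALGORITHM DESCRIPTION

The following are Algorithms 1–3 of KVTB. Here $\beta$ is the bonus multiplier and $\Pi$ denotes projection onto $[0,H]$.

### 3.1 Planning Phase

Starting from $V_{H+1}=0$, compute for $h=H,\dots,1$
$$Q_h=\Pi\big[r_h+\hat P_{h,N}V_{h+1}+\beta\sigma_{h,N}\big],\qquad V_h(s)=\max_aQ_h(s,a).$$
The output $\pi$ is greedy with respect to $Q$.

### 3.2 Exploration Phase

**With a generative model.** For each $n\in[N]$ and $h\in[H]$, query a maximizer $z_{h,n}$ of $\sigma_{h,n-1}$.

**Without a generative model.** Round $n\in[N]$ consists of $H$ episodes, indexed by $m\in[H]$. We suppress $n$ in the notation for their value functions. Episode $(n,m)$ sets $W^m_{m+1}=0$ and computes for $h=m,\dots,1$
$$Q^m_h=\Pi\big[\hat P_{h,n-1}W^m_{h+1}+\beta\sigma_{h,n-1}\big],\qquad W^m_h(s)=\max_aQ^m_h(s,a).$$
It follows the greedy policy $\pi^m$ for $m$ steps and stores only the last transition, as $(z_{m,n},s'_{m,n})$. The algorithm uses $NH$ episodes in total.

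## 4 ANALYSIS OF THE SAMPLE COMPLEXITY

Throughout, $\delta\in(0,1)$ and $L(\delta)=1+\sqrt{2\log(1/\delta)}$.

### 4.1 Confidence Intervals

**Theorem 1 (Confidence Bounds).** *Let $z,z_1,\dots,z_n$ be fixed, and let $s_i'\sim P(\cdot|z_i)$ be independent.*

*(a) With probability at least $1-\delta$, every $V\in\mathcal H_\psi$ with $PV\in\mathcal H_k$ satisfies*
$$|\hat P_nV(z)-PV(z)|\le\Big(\|PV\|_k+\frac{\kappa L(\delta)}{\tau}\|V\|_\psi\Big)\sigma_n(z).$$

*(b) Suppose that the Mercer eigenpairs $(\lambda_j,\psi_j)$ of $k_\psi$ satisfy $|\psi_j|\le\psi_{\max}$, and let $\Lambda=\sum_j\lambda_j$. Then $\kappa L(\delta)$ may be replaced by $\psi_{\max}\sqrt\Lambda\,\min\{\sqrt{2\log(2/\delta)},\,2\sqrt n\}$.*

Part (a) needs no condition on eigenvalues or eigenfunctions, and its proof is all that the sample complexity bounds use. Part (b) serves only to recover the explicit constants of KVTB. By subadditivity of the square root, the coefficient in (b) is at most their coefficient
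$$\psi_{\max}\Big(C\sqrt{2\log(M/\delta)}+2\sqrt{n\textstyle\sum_{j>M}\lambda_j}\Big)$$
for all $M\ge2$ and $C\ge\max\{1,\sum_{j\le M}\lambda_j\}$. Their proof also uses $C\ge1$. It counts only one tail per coordinate. Counting both tails puts $2M$ in the logarithm, and that bound follows from (b) for $M=1$ as well.

**Corollary 1.** *In the setting of Theorem 1, let Assumptions 1 and 2 hold, and let $q\ge3\sqrt n\,(B+\sqrt n/\tau)$ be a positive integer. With probability at least $1-\delta$, for all $z\in\mathcal Z$ and $V\in\mathcal H_\psi$,*
$$|\hat P_nV(z)-PV(z)|\le\kappa\Big(B+\frac2\tau L\Big(\frac{\delta}{cq^d}\Big)\Big)\|V\|_\psi\,\sigma_n(z).$$

### 4.2 Sample Complexities

Define the confidence width
$$\beta_0=c_v\kappa\Big(B+\frac2\tau L\Big(\frac{\delta}{2NHcq^d}\Big)\Big),\qquad q=\big\lceil3\sqrt N(B+\sqrt N/\tau)\big\rceil.$$
In both theorems below, Assumptions 1–3 hold and $N_0\le N$ is a fixed positive integer. The conclusions hold simultaneously for all rewards for which Assumption 3 holds.

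**Theorem 2.** *Explore with a generative model and plan with $\beta\ge\beta_0$. With probability at least $1-\delta$,*
$$\Delta(s)\le2H\beta\,G(N_0)\qquad\text{for all }s\in\mathcal S.$$

**Theorem 3.** *Explore without a generative model and plan, both with $\beta\ge(2H+1)\beta_0$. Suppose that*
$$eH\beta\,G(N_0)+2H\sqrt{\frac{H\log(2/\delta)}{N_0}}\le\epsilon. \tag{2}$$

*(a) If the initial states are drawn independently from a distribution $\nu$, then $\mathbb E_{s\sim\nu}\Delta(s)\le\epsilon$ with probability at least $1-\delta$. This includes the case of a fixed initial state.*

*(b) If episode $(n,m)$ starts at a maximizer of $W^m_1$, then with probability at least $1-\delta$, $\Delta(s)\le\epsilon$ for all $s\in\mathcal S$.*

**Remark 1 (The condition on $N_0$).** The bound in Theorem 2 is the first of the three terms in the corresponding bound of KVTB. Their online condition, with its last term normalized as in Appendix A.1, is
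$$3H(H+1)\beta\,G(N_0)+\frac{8\beta H(H+1)}{\sqrt{N_0}}+\frac{4H(H+1)(\log N_0+1)}{N_0}+2H\sqrt{\frac{(H+1)\log(2/\delta)}{N_0}}\le\epsilon.$$
This implies (2) term by term.

**Remark 2 (The multiplier).** For fixed kernels and $\tau$, we have $\beta_0=\mathcal O(c_v\tau^{-1}\sqrt{d\log(NH/\delta)})$. KVTB prescribe $\beta=C_0H\tau^{-1}\sqrt{d\log(NH/\delta)}$, where the constant $C_0$ is sufficiently large and absorbs $c_v$. Once $C_0$ is a large enough multiple of $c_v$, this gives $\beta\ge(2H+1)\beta_0$, so both theorems apply.

The constant $c_v$ does hide a dependence on the horizon, since a function that reaches $H$ has norm at least $H/\kappa$. If $c_v$ is counted as being of order $H$, our online multiplier has order $H^2$ rather than $H$. This costs nothing in sample complexity, because (2) has $eH$ where KVTB have $3H(H+1)$. We do not prove the online bound when $\beta/\beta_0$ is a constant independent of $H$. The original argument does not establish that case either (Appendix A.1).

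**Remark 3 (Rates).** With $\beta=(2H+1)\beta_0$ and $N_0=N$, the left side of (2) is $\tilde{\mathcal O}(c_vH^2\sqrt{\Gamma(N)/N})$. For $c_v=\mathcal O(H)$, this is the rate $\tilde{\mathcal O}(H^3\sqrt{\Gamma(N)/N})$ of KVTB. Under the bound $\Gamma(N)=\tilde{\mathcal O}(N^{1/p})$ for polynomial eigendecay of order $p>1$ (Vakili et al., 2021b), we obtain their episode count
$$NH=\tilde{\mathcal O}\Big(H\,(H^3/\epsilon)^{2+\frac2{p-1}}\Big).$$

## 5 CONCLUSION

The sample complexities of KVTB follow from a bounded-differences estimate and a comparison between consecutive exploration horizons. The comparison charges all uncertainty to stored samples, which are the ones that the information gain controls. We leave open whether the online algorithm needs a bonus larger than the confidence width by a factor of order $H$.

## A Related Work

### A.1 Comparison to the Existing Work

The algorithms, the target bounds, and the idea of storing one transition per episode to obtain independence are due to KVTB. We know of no other proof of their theorems. Three points in their online result need attention.

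**Normalization.** The last term of their condition is printed as $2H\sqrt{N_0(H+1)\log(2/\delta)}$. This forces $\epsilon>H$, and then every policy is $\epsilon$-optimal. The term bounds a martingale sum that is averaged over rounds, so it should be divided by $N_0$. Remark 1 uses this stronger, intended version.

**Initial states.** KVTB let the environment choose initial states arbitrarily and ask for $\Delta(s)\le\epsilon$ at every $s$. Their proof, however, uses the same initial state for exploration and evaluation, as in Theorem 3(a). Some restriction is necessary, as the following example shows.

Take $H=2$, $\mathcal S=\{1,2,3,4\}$, two actions, and Kronecker delta kernels. All transitions are uniform on $\mathcal S$, except from state $2$ at step $1$. There, one action leads uniformly to $\{1,2\}$ and the other uniformly to $\{3,4\}$. Then $\|P_h(s|\cdot)\|_k^2\le6/16+1/4<1$, and Assumptions 2 and 3 hold with $c=8$ and $c_v=4$. Let $r_1=0$ and $r_2(s,a)=\mathbf 1\{s\le2\}$.

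If all episodes start at state $1$, exchanging the two special actions does not change the law of the data. For any policy, the gaps $\Delta(2)$ in the two models sum to $1$. Hence every algorithm has $\Delta(2)\ge1/2$ with probability at least $1/2$ in one of the models, however large $N$ is.

**Discarded samples.** Steps 9b–10b of KVTB use the elliptical potential inequality, (5) below, to bound the sum of $\sigma_{h,n-1}$ over the step-$h$ points of the episodes $(n,m)$, for all $h\le m$. For $h<m$ these points are never stored. Visiting them does not reduce the uncertainty, so the inequality does not apply. We use (5) only at stored points.

### A.2 Literature Review

Representing transitions by kernel mean embeddings follows Grünewälder et al. (2012) and, under optimistic closure, Chowdhury and Oliveira (2023). The bounded-differences estimate for mean embeddings is classical (e.g., Gretton et al., 2012), as is the use of $\cosh$ of a norm (Pinelis, 1994). The first two inequalities in (4) follow from Proposition 1 of Vakili et al. (2021a), and (5) is due to Srinivas et al. (2010). We reprove them below.

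Bounding the planning error by an exploration value goes back at least to Wang et al. (2020). Huang et al. (2022) analyze exploration with truncated horizons in linear MDPs. Losing a factor $1+1/H$ per step is a familiar device in tabular RL (Azar et al., 2017; Ménard et al., 2021). Here it is applied across horizons rather than along a trajectory.

Hu and Simchi-Levi (2026) study regret for Sobolev kernels, with observed rewards, a different algorithm and no closure assumption. They also note that Assumption 1 places the constant function in $\mathcal H_k$, a fact we use in Corollary 1.

## B Proof of Theorem 1 and Corollary 1

The proofs use the following classical inequalities (Hoeffding, 1963; McDiarmid, 1989). The last two each hold with probability at least $1-\delta$.

- *Hoeffding's lemma.* If $|X|\le b$, then $\mathbb Ee^{t(X-\mathbb EX)}\le e^{t^2b^2/2}$ for all real $t$.
- *McDiarmid.* If $F$ is a function of independent variables, and changing the $i$th variable changes $F$ by at most $c_i$, then $F\le\mathbb EF+\sqrt{\frac12\sum_ic_i^2\log(1/\delta)}$.
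- *Azuma–Hoeffding.* If $X_1,\dots,X_T\in[0,H]$ are adapted to $(\mathcal F_t)$, then $\sum_t(\mathbb E[X_t|\mathcal F_{t-1}]-X_t)\le H\sqrt{\frac T2\log(1/\delta)}$.

**Facts about regression.** For $g\in\mathcal H_k$ and $\mathbf g=[g(z_i)]_i$, the quadratic
$$\Big\|g-\sum_i\alpha_i\phi(z_i)\Big\|_k^2+\tau^2|\alpha|^2=\|g\|_k^2-2\alpha^\top\mathbf g+\alpha^\top(K_n+\tau^2I)\alpha \tag{3}$$
is minimized at $\alpha=(K_n+\tau^2I)^{-1}\mathbf g$. For $g=\phi(z)$, the minimizer is $\zeta(z)$ and the minimum is $\sigma_n^2(z)$. Hence $\sigma_n\le\sigma_{n-1}\le1$, and for $f\in\mathcal H_k$,
$$\Big|f(z)-\sum_i\zeta_i(z)f(z_i)\Big|\le\|f\|_k\sigma_n(z),\qquad \tau|\zeta(z)|\le\sigma_n(z),\qquad \tau|\zeta(z)-\zeta(z')|\le\|\phi(z)-\phi(z')\|_k. \tag{4}$$
For the last inequality, take $g=\phi(z)-\phi(z')$ in (3) and compare the minimizer with $\alpha=0$.

Taking Schur complements gives $\det(I+\tau^{-2}K_n)=\prod_i(1+\tau^{-2}\sigma^2_{i-1}(z_i))$. By concavity, $x\log(1+\tau^{-2})\le\log(1+\tau^{-2}x)$ on $[0,1]$. Together with Cauchy–Schwarz, these yield
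$$\frac1n\sum_{i\le n}\sigma_{i-1}(z_i)\le G(n). \tag{5}$$

**Proof of Theorem 1(a).** Let $\xi_i=k_\psi(s_i',\cdot)-\mathbb E\,k_\psi(s_i',\cdot)$ and $R(\alpha)=\|\sum_i\alpha_i\xi_i\|_\psi$. Since $\langle V,\xi_i\rangle_\psi=V(s_i')-PV(z_i)$, applying (4) with $f=PV$ gives
$$|\hat P_nV(z)-PV(z)|\le\|PV\|_k\,\sigma_n(z)+\|V\|_\psi\,R(\zeta(z)). \tag{6}$$
The $\xi_i$ are independent and centered, so $\mathbb ER(\alpha)^2=\sum_i\alpha_i^2\,\mathbb E\|\xi_i\|_\psi^2\le\kappa^2|\alpha|^2$. Changing $s_i'$ changes $R(\alpha)$ by at most $2\kappa|\alpha_i|$. By McDiarmid's inequality, for each fixed $\alpha$, with probability at least $1-\delta$,
$$R(\alpha)\le\kappa L(\delta)|\alpha|. \tag{7}$$
Take $\alpha=\zeta(z)$ and use $\tau|\zeta(z)|\le\sigma_n(z)$. ∎

**Proof of Theorem 1(b).** By the Mercer expansion, $R(\alpha)^2=\sum_j\lambda_jY_j^2$, where $Y_j=\sum_i\alpha_i(\psi_j(s_i')-\mathbb E\psi_j(s_i'))$. Put $v=\psi_{\max}\sqrt\Lambda\,|\alpha|$. Cauchy–Schwarz gives $R(\alpha)\le2v\sqrt n$.

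The function $x\mapsto\cosh\sqrt x$ is convex on $[0,\infty)$, since its power series has positive coefficients. Jensen's inequality and Hoeffding's lemma give
$$\mathbb E\cosh(tR(\alpha))\le\sum_j\frac{\lambda_j}\Lambda\,\mathbb E\cosh(t\sqrt\Lambda\,Y_j)\le e^{t^2v^2/2}.$$
Since $e^x\le2\cosh x$, the Chernoff bound shows that $R(\alpha)\le v\sqrt{2\log(2/\delta)}$ with probability at least $1-\delta$. Use these two bounds in place of (7). ∎

**Proof of Corollary 1.** Write $L=L(\delta/(cq^d))\ge1$. By (1) and (6), it suffices to show that $R(\zeta(z))\le2\kappa L\sigma_n(z)/\tau$ for all $z$. This is trivial for $n=0$, so let $n\ge1$.

By (7) and a union bound, with probability at least $1-\delta$ we have $R(\zeta([z]))\le\kappa L|\zeta([z])|$ for all $z$. Also, $R$ is a seminorm with $R(\alpha)\le2\kappa\sqrt n|\alpha|$, and (4) gives $|\zeta(z)-\zeta([z])|\le1/(q\tau)$. Therefore
$$R(\zeta(z))\le\kappa L\Big(|\zeta(z)|+\frac1{q\tau}\Big)+\frac{2\kappa\sqrt n}{q\tau}\le\frac{\kappa L}\tau\Big(\sigma_n(z)+\frac{3\sqrt n}q\Big).$$
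By (1), the constant function $1=P1$ has norm at most $B$ in $\mathcal H_k$. Applying (4) to it gives
$$1\le B\sigma_n(z)+\Big|\sum_i\zeta_i(z)\Big|\le(B+\sqrt n/\tau)\,\sigma_n(z).$$
Hence $3\sqrt n/q\le\sigma_n(z)$, as required. ∎

## C Proof of Theorem 2

Steps 1 and 2 apply to both exploration algorithms. Define the event
$$\mathcal E=\big\{\,|\hat P_{h,n}V-P_hV|\le\beta_0\sigma_{h,n}\text{ on }\mathcal Z,\ \text{ for all }h\in[H],\ 0\le n\le N,\ \|V\|_\psi\le c_v\big\}.$$

**Step 1: $\Pr(\mathcal E)\ge1-\delta/2$.** Realize each random draw of the exploration as a function of its own independent uniform seed. In particular, write $s'_{h,n}=F_h(z_{h,n},U_{h,n})$. Fix $h$ and condition on all seeds except $U_{h,1},\dots,U_{h,N}$. We claim that the points $z_{h,1},\dots,z_{h,N}$ are then fixed.

With a generative model this is immediate, because uncertainties do not depend on next states. In the online case, $W^m_{m+1}=0$, so episode $(n,m)$ never uses the next states stored at step $m$ or later. For $m\le h$, its policy therefore depends only on earlier data from steps before $h$ and on $z_{h,1},\dots,z_{h,n-1}$. The same is true of its initial state in Theorem 3(b). By induction on $n$, the data from steps before $h$ and the points $z_{h,n}$ are all fixed.

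Conditionally, the states $s'_{h,n}$ are thus independent with laws $P_h(\cdot|z_{h,n})$. Apply Corollary 1 at level $\delta/(2NH)$ for each $n\in[N]$, remove the conditioning, and take a union bound over $h$ and $n$. For $n=0$ the inequality holds surely, by (1) and (6).

**Step 2: Planning.** Suppose that $\mathcal E$ holds and $\beta\ge\beta_0$. Every computed value function $V$ is nonnegative and has norm at most $c_v$. So for every $r\ge0$,
$$\min\{H,\ r+P_hV+(\beta-\beta_0)\sigma_{h,n}\}\ \le\ \Pi[r+\hat P_{h,n}V+\beta\sigma_{h,n}]\ \le\ r+P_hV+(\beta+\beta_0)\sigma_{h,n}. \tag{8}$$
By the lower bound and $V_h^\star\le H$, the inequality $V_{h+1}\ge V^\star_{h+1}$ implies $V_h\ge V_h^\star$. Hence $V_h\ge V_h^\star$ for all $h$.

It follows that $u_h=V_h-V_h^\pi$ takes values in $[0,H]$, with $\Delta\le u_1$ and $u_{H+1}=0$. Subtracting the Bellman equation of $\pi$ from the upper bound in (8) gives
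$$u_h(s)\le\big[P_hu_{h+1}+(\beta+\beta_0)\sigma_{h,N}\big](s,\pi_h(s)). \tag{9}$$

**Step 3: The generative model.** For all $z$ and $n\le N_0$, the selection rule gives $\sigma_{h,N}(z)\le\sigma_{h,n-1}(z)\le\sigma_{h,n-1}(z_{h,n})$. Averaging over $n$ and using (5) shows that $\sigma_{h,N}\le G(N_0)$. Iterating (9) yields $\Delta\le2H\beta\,G(N_0)$. ∎

## D Proof of Theorem 3

Since $\beta\ge(2H+1)\beta_0$, the ratio $\rho=(\beta+\beta_0)/(\beta-\beta_0)$ satisfies $1\le\rho\le1+1/H$. Hence $\rho^H\le e$. Fix a round $n\le N$, and set $W_1^0=0$.

**Lemma 1 (Comparison).** *Suppose that $\mathcal E$ holds, and let $0\le m\le H$. Let $\pi$ be any deterministic policy, and let $u_1,\dots,u_{m+1}:\mathcal S\to[0,H]$ satisfy*
$$u_h(s)\le\big[P_hu_{h+1}+(\beta+\beta_0)\sigma_{h,n-1}\big](s,\pi_h(s))\qquad\text{for all }s\text{ and all }h\le m.$$
*Then, for all $s$,*
$$u_1(s)\le\rho\,W^m_1(s)+\mathbb E_\pi[u_{m+1}(s_{m+1})\mid s_1=s].$$

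*Proof.* Let $t_h(s)=\mathbb E_\pi[u_{m+1}(s_{m+1})\mid s_h=s]\ge0$. We show that $u_h\le\rho W_h^m+t_h$ by backward induction. At $h=m+1$ this is an equality.

Let $h\le m$ and $z=(s,\pi_h(s))$. If $W_h^m(s)=H$, the claim follows from $u_h\le H$. Otherwise $Q_h^m(z)\le W^m_h(s)<H$, and the lower bound in (8) gives
$$\big[P_hW^m_{h+1}+(\beta-\beta_0)\sigma_{h,n-1}\big](z)\le W_h^m(s).$$
By the induction hypothesis and the identity $\beta+\beta_0=\rho(\beta-\beta_0)$,
$$u_h(s)\le\rho\big[P_hW^m_{h+1}+(\beta-\beta_0)\sigma_{h,n-1}\big](z)+P_ht_{h+1}(z)\le\rho W^m_h(s)+t_h(s).\qquad∎$$

Let $w_m=\mathbb E_{s\sim\nu}W_1^m(s)$ in case (a), and $w_m=\max_sW_1^m(s)$ in case (b). Define $\bar\Delta$ from $\Delta$ in the same way. If $s_m$ is the state at step $m$ of episode $(n,m)$, put
$$X_{n,m}=W^m_m(s_m)=\min\{H,\ \beta\sigma_{m,n-1}(z_{m,n})\}.$$
This is the clipped bonus of the stored sample. Let $\bar X_{n,m}$ be its conditional expectation given all earlier episodes.

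**Step 1: Consecutive episodes.** Suppose that $\mathcal E$ holds. By the upper bound in (8), the functions $u_h=W^m_h$ and the policy $\pi^m$ satisfy the hypothesis of Lemma 1 with $m-1$ in place of $m$. Average its conclusion over $\nu$ in case (a), or evaluate it at the chosen maximizer of $W_1^m$ in case (b). In both cases,
$$w_m\le\rho\,w_{m-1}+\bar X_{n,m}.$$

**Step 2: Planning as one more episode.** By (9) and $\sigma_{h,N}\le\sigma_{h,n-1}$, the functions $u_h=V_h-V_h^\pi$ and the output policy satisfy the hypothesis of Lemma 1 with $m=H$. Hence $\Delta\le\rho W_1^H$. Unrolling Step 1 down to $w_0=0$, we obtain on $\mathcal E$
$$\bar\Delta\le\rho\,w_H\le\sum_{m=1}^H\rho^{H-m+1}\bar X_{n,m}\le e\sum_{m=1}^H\bar X_{n,m}. \tag{10}$$

**Step 3: Averaging over rounds.** The variables $X_{n,m}$ lie in $[0,H]$ whether or not $\mathcal E$ holds. Apply the Azuma–Hoeffding inequality to the first $N_0H$ episodes, and apply (5) to the stored points of each step. With probability at least $1-\delta/2$,
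$$\sum_{n\le N_0}\sum_{m\le H}\bar X_{n,m}\le N_0H\beta\,G(N_0)+H\sqrt{\tfrac12N_0H\log(2/\delta)}.$$
This inequality and $\mathcal E$ hold together with probability at least $1-\delta$. On that event, average (10) over $n\le N_0$. Since $e/\sqrt2<2$,
$$\bar\Delta\le eH\beta\,G(N_0)+2H\sqrt{\frac{H\log(2/\delta)}{N_0}}\le\epsilon.$$
Neither event depends on the reward, which completes the proof. ∎
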